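# Upgrading min-max spanning trees under general cost functions: a faster algorithm and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of reducing edge weights, within given bounds and a budget, so that the min-max spanning tree (MMST) of a graph with $n$ vertices and $m$ edges becomes as light as possible. The cost functions are non-decreasing and left-continuous. We assume constant-time access to their values and, for each two cost curves, to a sorted array of at most $\sigma\ge2$ points containing every point where their order changes. We solve the problem in
$$O\big(m(\log\sigma+\log\log n)+n\log n\log\sigma\big)$$
expected time, plus the solution of one equation for a fixed tree. In the same model, with $O(1)$ such equations allowed, $\Omega(m\log\sigma+n\log n)$ cost evaluations are necessary. This holds for $2n\le m\le n^2/4$ and for $\sigma$ between a sufficiently large constant and $2^{n^{1/3}}$. Within these ranges the algorithm is optimal, for example, whenever $m\ge n\log n$ and $\sigma\ge\log n$. Under sum-type Hamming costs, $O(m)$ expected time suffices.

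*Keywords:* Upgrading problems; Min-max spanning tree; Parametric search; Lower bounds

## 1. Introduction

In a network upgrading problem, a budget may be spent on improving the parameters of a network before an optimization problem is solved on it [2]. Spanning tree problems have been studied in this setting with upgrades on edges [3] and on vertices [4]. Burkard et al. [5] developed a general framework for bottleneck objectives with monotone costs.

Let $G=(V,E)$ be a connected simple graph with $|V|=n$, $|E|=m$ and edge weights $w_e$. An MMST is a spanning tree whose heaviest edge is as light as possible. Camerini [6] showed how to find one in linear time. Punnen and Nair [7] treated the version with an additional linear constraint, in linear time for sufficiently dense graphs.

Sepasian and Monabbati [1] studied the upgrading MMST problem (with the letters $m$ and $n$ interchanged). Suppose that the cost curves have $s$ intersection points, all of which can be found in $g(s)$ time. Their main theorem gives the bound
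$$O\big(g(s)+m\log n\,(\log s+\log m)\big),$$
plus $O(1)$ calls of an equation solver. The term $g(s)$ can be quadratic in $m$ even if each two curves meet only once. They obtain $O(m^2)$ time for linear costs and $O(m\log m\log n)$ time for sum-type Hamming costs.

Better bounds follow from parametric search. If each two curves meet $O(1)$ times, the methods of Megiddo [8] and Cole [9], with a linear-time minimum spanning tree algorithm as the test, give $O(m\log n)$ time. For linear weight functions, faster parametric spanning tree searches are known on planar and on dense graphs [10–12].

This paper concerns general cost functions on general graphs. Let $\sigma$ bound the number of intersection points of one pair of curves; the exact model is given in Section 2. Theorem 1 removes the term $g(s)$ and gives the expected time
$$O\big(m(\log\sigma+\log\log n)+n\log n\log\sigma\big),$$
with one call of the solver. For bounded $\sigma$ this is $O(m\log\log n+n\log n)$. Theorem 2 shows, for the ranges of $m$ and $\sigma$ given in the abstract, that neither $m\log\sigma$ nor $n\log n$ can be avoided in this model.

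The algorithm draws on several known ideas. Comparisons are resolved in weighted batches, as in [9]. Edges are moved along lighter edges towards a few centres, which adapts the clustering of Baswana and Sen [13]. The resulting doubly exponential growth of degrees has a counterpart in parallel connectivity [14]. Random minimum labels are analysed as in Cohen [15]. The Hamming case is an application of Eppstein's reduction for offline minimum spanning trees [16]. Constants have not been optimized.

Section 2 presents the algorithm, Section 3 the lower bound, and Section 4 the Hamming case.

We now state the problem. Each edge has a lower bound $0\le\underline w_e\le w_e$ and a non-decreasing cost function $f_e$ with $f_e(0)=0$. We take $f_e$ to be left-continuous, so that the optimum is attained; continuous costs and Hamming costs both qualify. For a budget $B>0$, the problem is
$$
\begin{aligned}
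\min_{T,\ \tilde w}\quad&\max_{e\in T}\tilde w_e\\
\text{s.t.}\quad&\sum_{e\in E}f_e(w_e-\tilde w_e)\le B,\\
&\underline w_e\le\tilde w_e\le w_e\qquad(e\in E),
\end{aligned}\tag{1}
$$
where $T$ ranges over the spanning trees of $G$. Its optimal value is denoted by $\nu^*$.

## 2. Upgrading MMST under non-decreasing cost functions

Following [1], let the cost of bringing the weight of $e$ down to at most $\nu$ be
$$
\lambda_e(\nu)=\begin{cases}0&\text{if }\nu\ge w_e,\\ f_e(w_e-\nu)&\text{if }\underline w_e\le\nu<w_e,\\ \infty&\text{if }\nu<\underline w_e.\end{cases}\tag{2}
$$
Let $\prec_\nu$ order the edges by $\lambda_e(\nu)$, with ties broken by a fixed numbering. From now on, "lighter" and "heavier" refer to this order. Let $T(\nu)$ be the minimum spanning tree under $\prec_\nu$, and let $D(\nu)$ be its total cost.

**Lemma 1** (cf. [1]). *The function $D$ is non-increasing, and $D(\nu)\le B$ if and only if $\nu\ge\nu^*$. An optimal solution is obtained by setting $\tilde w_e=\min\{w_e,\nu^*\}$ on $T(\nu^*)$ and leaving the other weights unchanged.*

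**Proof.** The least cost of making all weights of a tree $T$ at most $\nu$ is $\sum_{e\in T}\lambda_e(\nu)$. These finitely many functions are non-increasing and right-continuous, and so is their minimum $D$. □

We work on a real RAM, with logarithms of integers available for use as search weights. The cost functions are accessed through three operations.

* `eval`$(e,\nu)$ returns $\lambda_e(\nu)$ in constant time.
* `cross`$(e,e')$ gives constant-time access to the entries of a sorted array of at most $\sigma$ numbers, where $\sigma\ge2$. The order of $e$ and $e'$ is constant on every open interval containing no entry. An entry need not be an actual change of order.
* `solve`$(T,a,b)$ returns $\inf\{\nu\in(a,b):\sum_{e\in T}\lambda_e(\nu)\le B\}$, or $b$ if this set is empty. As in [1], it applies only to an interval on which the tree is fixed. That is, the call is refused unless $T(\nu)=T$ throughout $(a,b)$ and no $w_e$ or $\underline w_e$ with $e\in T$ lies in $(a,b)$.

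We use the fact that a minimum spanning forest can be computed in linear expected time [17].

The algorithm maintains an open interval $(a,b)$, called the *window*, with $a<\nu^*\le b$. It also maintains a set $F$ of accepted edges and a connected loopless multigraph $H$. The edges of $H$ are elements of $E$, possibly with changed endpoints. The invariant is
$$T(\nu)=F\cup\mathrm{MST}_\nu(H)\qquad\text{for all }\nu\in(a,b).\tag{3}$$
Initially $H=G$, $F=\emptyset$, $a=\min_e\underline w_e-1$ and $b=\max_e w_e$. We write $\mu$ for the current number of edges of $H$.

An edge that is outside $\mathrm{MST}_\nu(H)$ throughout the window may be deleted. An edge that is inside it throughout the window may be contracted and added to $F$. Loops are always deleted.

A *probe* at $t\in(a,b)$ computes $D(t)$ from (3). It sets $b=t$ if $D(t)\le B$, and $a=t$ otherwise. It takes $O(\mu+n)$ expected time, where the term $n$ pays for evaluating the edges of $F$.

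A pair of edges is *settled* if its array has no entry in the window. Its order is then constant in the window and can be read at the midpoint.

**Lemma 2.** *Let $k$ pairs of edges with nonnegative weights be given, and let $0<\varepsilon\le1/2$. With $O(\log(\sigma/\varepsilon))$ probes and $O(k\log(\sigma/\varepsilon))$ further time, we can settle pairs carrying at least a fraction $1-\varepsilon$ of the total weight.*

**Proof.** We use the weighted median method for sorted arrays [18]. For pair $i$, of weight $p_i$, keep a subarray of length $r_i$ that contains all its entries in the window. Start with the whole array.

Give the median of each nonempty subarray the weight $p_ir_i$, and find a weighted median $t$ of these numbers in $O(k)$ time. Probe at $t$ if it lies in the window. Now one of the two closed half-lines bounded by $t$ misses the window. Every subarray whose median lies in that half-line can be halved, so $\sum_i p_ir_i$ drops by at least a quarter.

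This sum starts at no more than $\sigma\sum_i p_i$ and bounds the weight of the pairs with nonempty subarrays. Hence $O(\log(\sigma/\varepsilon))$ repetitions suffice. □

Besides deletion and contraction we use a third elementary operation. Suppose that $e$ has an end at $u$, and that an edge $uv$ of $H$ is lighter than $e$ throughout the window. To *slide* this end of $e$ is to move it from $u$ to $v$.

**Lemma 3.** *Sliding one end of each of any number of edges simultaneously preserves (3).*

**Proof.** Fix $\nu$ in the window and run Kruskal's algorithm on the old and the new multigraph. Suppose that the components agree just before $e$ is examined. If an end of $e$ was moved from $u$ to $v$, then $u$ and $v$ are already in one component, because the old edge $uv$ came earlier. Thus $e$ joins the same two components in both runs, or is rejected in both. The claim follows by induction. □

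Sliding need not remove any edge. We use it to gather edges at vertices of ever larger degree, and we measure this progress by a potential. Let $d_v$ be the degree of $v$ in $H$, and define
$$\psi(d)=\frac1{2+\ln d},\qquad h(d)=d\,\psi(d),\qquad h(0)=0,\qquad \Phi=\sum_v h(d_v).$$
For $d\ge1$ we have $h'=\psi(1-\psi)$, and $\psi\le1/2$ is decreasing. Hence $h$, extended linearly to $[0,1]$, is increasing and concave. For integers $0\le x\le d$ with $d\ge1$ this gives
$$x\,\psi(d)\big(1-\psi(d)\big)\le h(d)-h(d-x)\le x\,\psi(d).\tag{4}$$
In particular, deleting edges or merging vertices never increases $\Phi$. For $\mu\ge1$, concavity and the bound $d_v\le m$ give
$$\frac{2\mu}{2+\ln m}\le\Phi\le2\mu\,\psi\!\left(\frac{2\mu}{|V(H)|}\right)\le\mu.\tag{5}$$

We call the procedure of the next lemma a *round*.

**Lemma 4.** *There is an absolute constant $\gamma>0$ such that, if $\mu\ge1$, then $O(\log\sigma)$ probes and $O(\mu\log\sigma)$ further time suffice to reduce $\Phi$ by at least $\gamma\Phi$ in expectation, preserving (3). Neither $\Phi$ nor $\mu$ increases.*

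**Proof.** Direct each edge away from an endpoint of smaller degree, breaking ties by vertex number. Call this endpoint its tail and the other its head. Put $\omega(e)=\psi(d_u)$, where $u$ is the tail of $e$. Then $\omega(E(H))\ge\Phi/2$. By (4), deleting or contracting an edge set $X$ lowers $\Phi$ by at least $\omega(X)/2$.

Let $C=2^{80}$. Using radix sort, partition the edges into three sets.

* $E_1$ consists of the edges whose tail has degree below $C$.
* $E_2$ is obtained from the other edges by forming as many disjoint pairs of parallel edges as possible.
* $E_3$ is the rest. It contains no two parallel edges.

One of these sets has $\omega$-weight at least $\Phi/6$.

*Case 1: $\omega(E_1)\ge\Phi/6$.* Let $n_0$ be the number of vertices of degree below $C$. Then $n_0C/2\ge\Phi/6$. For each such vertex list all pairs of incident edges, and apply Lemma 2 with unit weights and $\varepsilon=C^{-2}$. At most $n_0/2$ listed pairs remain unsettled.

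Hence at least $n_0/2$ of these vertices have a known edge that is their lightest throughout the window. This gives at least $n_0/4$ distinct edges of $\mathrm{MST}_\nu(H)$, each with $\omega(e)\ge\psi(C)$. Contracting them lowers $\Phi$ by a constant fraction.

*Case 2: $\omega(E_2)\ge\Phi/6$.* Give each parallel pair the common $\omega$-weight of its two edges and apply Lemma 2 with $\varepsilon=1/2$. Delete the heavier edge of each settled pair. The deleted edges have $\omega$-weight at least $\Phi/24$.

*Case 3: $\omega(E_3)\ge\Phi/6$.* Let $E_u$ be the set of edges of $E_3$ with tail $u$, and let $k_u=|E_u|$. Call $u$ *rich* if $k_u\ge d_u/12$. Rich vertices have degree at least $C$. The edges of $E_3$ whose tails are not rich have $\omega$-weight at most $\Phi/12$, so
$$\Phi_r:=\sum_{u\text{ rich}}h(d_u)\ge\Phi/12.$$

For every rich $u$, choose a pivot $p_u\in E_u$ uniformly at random. Apply Lemma 2 with $\varepsilon=1/120$ to the pairs $(p_u,e)$, $e\in E_u\setminus\{p_u\}$, giving each the weight $h(d_u)/k_u$. Let $U$ be the set of rich vertices $u$ for which at least $k_u/4$ edges of $E_u$ are now known to be lighter than $p_u$, and at least $k_u/4$ are known to be heavier.

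To estimate $U$, consider the order of the edges immediately to the left of $\nu^*$. It does not depend on the pivots, and every settled pair agrees with it. With probability at least $1/3$, the pivot $p_u$ has at least $0.3k_u$ edges of $E_u$ on each side in this order. In that event $u\in U$, unless more than $k_u/20$ of its pairs are unsettled. The vertices with so many unsettled pairs have total $h$-value at most $20\varepsilon\Phi_r=\Phi_r/6$. Therefore
$$\mathbb E\sum_{u\in U}h(d_u)\ge\Phi_r/3-\Phi_r/6\ge\Phi/72.\tag{6}$$

For $u\in U$ put $x_u=\lceil d_u/48\rceil$. Choose a set $X_u$ of $x_u$ edges known to be heavier than $p_u$. Let $S_u$ be the set of heads of $x_u$ edges known to be lighter than $p_u$. Since $E_3$ has no parallel edges, $|S_u|=x_u$. Every vertex of $S_u$ has degree at least $d_u$, and the ends of $X_u$ at $u$ may be slid to any of these vertices.

We choose targets in two steps, in $O(\mu)$ time.

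1. If $S_u$ contains a vertex $v$ with $d_v\ge d_u^2$, assign $u$ to one such $v$.
2. Scan all vertices $v$ once. If the still unassigned $u\in U$ with $v\in S_u$ satisfy $\sum x_u\ge d_v^{5/4}$, assign all of them to $v$.

Let $U_0\subseteq U$ be the set left unassigned. If $u\in U_0$ and $v\in S_u$, then $C\le d_u\le d_v<d_u^2$. Consequently
$$x_u>d_v^{1/2}/48\qquad\text{and}\qquad h(d_u)/x_u\le48\,\psi(d_u)\le96\,\psi(d_v).$$
By step 2, each $v$ lies in $S_u$ for fewer than $48d_v^{3/4}$ vertices $u\in U_0$. Hence
$$\sum_{u\in U_0}h(d_u)=\sum_{u\in U_0}\sum_{v\in S_u}\frac{h(d_u)}{x_u}\le4608\sum_{v:\,d_v\ge C}d_v^{3/4}\psi(d_v)\le4608\,C^{-1/4}\Phi\le\frac{\Phi}{144}.\tag{7}$$

For every assigned $u$, slide the ends of $X_u$ at $u$ to the target $v$ of $u$. Before loops are deleted, the new degree of $v$ is at least $d_u^{5/4}$, with loops counted twice. Indeed, a target from step 1 keeps at least half of its own ends, and a target from step 2 receives at least $d_v^{5/4}$ ends.

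Think of all moved ends as first detached and then attached. By (4), detaching the ends at $u$ lowers $\Phi$ by at least $\frac{11}{12}x_u\psi(d_u)$. Also by (4), attaching raises $\Phi$ by at most $\psi(d')$ per end, where $d'$ is the final degree of the target. The ends from $u$ thus add at most $x_u\psi(d_u^{5/4})\le\frac56x_u\psi(d_u)$. Both numerical estimates use $d_u\ge C$.

The net decrease due to $u$ is at least $x_u\psi(d_u)/12\ge h(d_u)/576$. By (6) and (7), the expected total decrease is at least $\Phi/(144\cdot576)$. □

By (5), $O(\log\log n)$ rounds halve the expected number of edges. Used alone, they would give the product $\log\sigma\cdot\log\log n$ in the running time. The next lemma turns this product into a sum. Put $L=1+\ln(2m)$; we may assume $L\ge2$.

**Lemma 5.** *Let $E'$ be a set of $m'$ edges of $H$ that touches at most $m'/(16L)$ vertices. With $O(\log(\sigma L))$ probes and $O((m'+L^3)\log(\sigma L))$ further time, we can delete at least $3m'/4$ edges of $E'$ in expectation, preserving (3).*

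**Proof.** Let $\Delta=\lceil32L\rceil$. Form an auxiliary graph with edge set $E'$ by splitting each vertex of $E'$-degree $d$ into $\lceil d/\Delta\rceil$ copies of degree at most $\Delta$. The number $N$ of copies satisfies
$$N\le\frac{m'}{16L}+\frac{2m'}{\Delta}\le\frac{m'}{8L}.$$
Every walk in the auxiliary graph is also a walk in $H$.

We first fix the order of the edges at most of the copies. A *slot* is a copy together with two numbers from $\{1,\dots,\Delta\}$. It denotes the pair of edges in those positions of the copy's adjacency list. If there is no such pair of distinct edges, the slot is given an empty array. Draw $q=\Delta^3$ slots independently and uniformly, and settle all of them by Lemma 2 with $\varepsilon=1/(2q)$.

For a slot, let $\alpha$ be its largest entry below $\nu^*$ and $\beta$ its smallest entry not below $\nu^*$. Use $-\infty$ and $+\infty$ for missing entries. Every sampled slot now has $\alpha\le a$ and $\beta\ge b$. A further independent random slot can therefore be unsettled only if its $\alpha$ is strictly the largest, or its $\beta$ strictly the smallest, among the $q+1$ slots. By symmetry this has probability at most $2/(q+1)$.

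Sort each adjacency list at the midpoint of the window. By binary search in their arrays, test whether all consecutive pairs are settled. This takes $O(m'(\log\Delta+\log\sigma))$ time. A list that passes has the same order throughout the window.

Set aside all edges in lists that fail. Each such list has an unsettled slot, so the expected number of edges set aside is at most
$$\Delta\cdot N\Delta^2\cdot\frac2{q+1}\le2N\le m'/8.$$

Arrange the remaining edges in an order consistent with all the lists. One exists because all lists agree with the order at the midpoint, and topological sorting finds one in linear time. Label the copies by a uniformly random permutation of $1,\dots,N$. Process the edges in the chosen order. If the two ends of an edge have equal labels, mark the edge. Otherwise give both ends the smaller label.

For the analysis, start with $R(x)=\{x\}$ for each copy $x$. Whenever an edge $xy$ is processed, replace both $R(x)$ and $R(y)$ by their union. These sets do not depend on the labels. Induction gives two facts.

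* The label of $x$ is the smallest initial label in $R(x)$.
* Each member of $R(x)$ is joined to $x$ by a walk whose edges are, throughout the window, lighter than every edge at $x$ that is still to be processed.

For the second fact, a walk inherited from $y$ consists of edges lighter than $xy$, followed by $xy$ itself, and $xy$ is lighter than all later edges at $x$.

When an edge $xy$ is marked, $R(x)$ and $R(y)$ intersect. Its ends are then joined by a walk of edges that are lighter throughout the window. Hence no marked edge belongs to $\mathrm{MST}_\nu(H)$ for any $\nu$ in the window, and we delete them all.

Every processed edge that is not marked lowers a label. The set $R(x)$ only grows, so the expected number of changes of its smallest label is at most $\sum_{i=2}^N1/i\le L$. Thus at most $NL\le m'/8$ processed edges survive in expectation. Together with the edges set aside, this is at most $m'/4$. □

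The algorithm has three phases.

1. While $\mu>n\sqrt{\ln n}$, repeat the following. Let $\mu_0=\mu$ and perform $r$ rounds, where $r$ is a constant with $(1-\gamma)^r\le1/128$. Let $E'$ be the set of edges whose two ends now have degree at least $128L$. If $|E'|>\mu_0/4$, apply Lemma 5 to $E'$.
2. Perform rounds until $H$ has no edge.
3. By binary search with probes, remove from the window all $w_e$ and $\underline w_e$ with $e\in F$. Then call `solve`$(F,a,b)$.

**Theorem 1.** *Let the cost functions be non-decreasing and left-continuous, and be accessed by the three operations above with arrays of length at most $\sigma\ge2$. Then the upgrading MMST problem can be solved exactly in*
$$O\big(m(\log\sigma+\log\log n)+n\log n\log\sigma\big)$$
*expected time plus one call of* `solve`. *If $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, the expected time can be reduced to $O(m\log\sigma)$.*

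**Proof.** After phase 2, $T(\nu)=F$ throughout the window. The final call is therefore legal, and it returns $\nu^*$ by Lemma 1. One more spanning tree computation gives the optimal weights. For the time bound we may assume that $n$ is large; for bounded $n$ we skip phase 1.

At the start of an iteration of phase 1, (5) gives $\Phi\le4\mu_0/\ln\ln n$. An edge with an end of degree below $128L$ contributes at least $\psi(128L)\ge1/(2\ln\ln n)$ to $\Phi$. After the $r$ rounds, the expected number of edges outside $E'$ is therefore at most $8\mu_0(1-\gamma)^r\le\mu_0/16$.

If $|E'|>\mu_0/4$, then $E'$ touches at most $2\mu_0/(128L)\le|E'|/(16L)$ vertices, so Lemma 5 applies. Whether or not it is applied, at most $\mu_0/4$ edges of $E'$ remain in expectation. Each iteration thus at least halves the expected number of edges. Since $\mu_0>n$ and $L^3=O(n)$, an iteration takes $O(\mu_0\log(\sigma L))$ expected time, including its probes. Phase 1 costs $O(m(\log\sigma+\log\log n))$ in total.

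Suppose that phase 2 starts with $\mu_0$ edges and potential $\Phi_0\le\mu_0$, and has $\mu_j$ edges after $j$ rounds. Lemma 4 and (5) give
$$\mathbb E\mu_j\le\min\big\{\mu_0,\ (2+\ln m)(1-\gamma)^j\Phi_0\big\}.\tag{8}$$
It follows that $\sum_j\mathbb E\mu_j=O(\mu_0\log\log n)$. The expected number of rounds is at most $\sum_j\min\{1,\mathbb E\mu_j\}=O(\log n)$. Phase 2 therefore costs
$$O\big((\mu_0\log\log n+n\log n)\log\sigma\big).\tag{9}$$
As $\mu_0\le n\sqrt{\ln n}$, this is $O(n\log n\log\sigma)$. Phase 3 takes $O(n\log n)$ time.

If $m\ge n^{1+\varepsilon}$, skip phase 1. Then $\Phi_0=O(m/\log n)$ by (5), so (8) gives $\sum_j\mathbb E\mu_j=O(m)$. The total is $O((m+n\log n)\log\sigma)=O(m\log\sigma)$. □

The term $n\log n$ comes from repeatedly evaluating the accepted edges. It disappears when their costs can be added symbolically.

**Corollary 1.** *Under linear cost functions, the problem can be solved in $O(m\log\log n)$ expected time.*

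**Proof.** Here we can take $\sigma=5$. Skip phase 1. Before each round, probe at the median of those numbers $w_e,\underline w_e$ $(e\in E)$ that lie in the window. After $j$ rounds at most $2m/2^j$ of them remain.

An accepted edge with neither number in the window has a cost that is linear, or identically infinite, in the window. Keep the sum of these costs as a single function. A probe after $j$ rounds then takes $O(\mu_j+m/2^j+1)$ expected time, and (8) gives the bound. Once $H$ has no edge, continue the halving until none of the numbers remains. The last equation is linear. □

**Remark 1.** For $\sigma=O(1)$, the bound $O(m\log\log n+n\log n)$ and Corollary 1 also hold deterministically. By (9), phase 1 is not needed, so only the spanning tree routine and the pivots have to be replaced.

Minimum spanning forests can be computed in deterministic linear time, by the comparison bound of Khanna, Putterman and Song combined with [19]; see [20, Lemma 3.3].

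For the pivots we use a theorem of Matoušek [21]. Suppose that the traces of a set system on any subset $Y$ can be listed in $|Y|^{O(1)}$ time. Then one can find in linear time a constant-size subset $A$ on which the relative size of every set is preserved to within $1/10$.

Apply this to the initial segments of the orders $\prec_\nu$ on $E_u$. Their traces on $Y$ are found by sorting $Y$ at and between its $O(|Y|^2)$ array entries. By Lemma 2, settle all pairs within the resulting set $A_u$ for rich vertices carrying at least a third of $\Phi_r$. For these vertices, the median of $A_u$ has at least $0.4k_u-1\ge0.3k_u$ edges on each side, and it serves as $p_u$. The other pivots are arbitrary. Then (6) holds without the expectation.

## 3. A lower bound under non-decreasing cost functions

We show that both $m\log\sigma$ and $n\log n$ are necessary in the model of Section 2. In the instances below, each binary digit of $\nu^*$ is determined by one hidden edge. That edge can be recognized only by evaluating it at a point whose preceding digits are correct.

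**Theorem 2.** *For every constant $c$ there is a constant $\sigma_0$ with the following property. Let $\sigma_0\le\sigma\le2^{n^{1/3}}$ and $2n\le m\le n^2/4$. Consider an always-correct, possibly randomized algorithm that accesses the costs only through the operations of Section 2 and calls* `solve` *at most $c$ times. On some instance with parameters $n,m,\sigma$, it makes $\Omega(m\log\sigma+n\log n)$ calls of* `eval` *in expectation.*

**Proof.** We construct one family of instances for each term. In both, $N=2^\ell$, and all edges have $\underline w_e=0$ and $w_e=N$. Any nonnegative, non-increasing, right-continuous function on $[0,N)$ can then serve as $\lambda_e$. Let $M=3nN$, let $v(i)$ be the exponent of $2$ in the integer $i$, and put
$$\varphi(\nu)=\sum_{i\in\mathbb Z,\ \nu<i\le N}M^{1+v(i)}.$$
The graph contains a connected subgraph $G_0$ with $k$ edges. Triangles are attached to it, each at a single vertex.

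*Family I.* Choose $n/8<N\le n/4$. There are $N-1$ triangles. In triangle $i$, two edges cost $0$ and $1$, and the third costs $2$ for $\nu<i$ and $0$ for $\nu\ge i$. The graph $G_0$ is a path on $n-2(N-1)$ vertices, so $k\ge n/2$. Its $j$th edge has default cost $\varphi(\nu)+j(\varphi(0)+3)$.

Add edges of a constant cost larger than all other costs until there are $m$ edges. The array of a pair consists of $0$, $N$ and the indices of the triangles containing its edges. Here $k\ell=\Omega(n\log n)$.

*Family II.* Let $N$ be the largest power of two with $N+1\le\sigma$. There is one triangle. One of its edges costs $0$. On $[i,i+1)$ the other two cost $2(N-i)$ and $2(N-i)+1$, exchanging roles with the parity of $i$.

The graph $G_0$ is any connected simple graph with $n-2$ vertices and $k=m-3$ edges, each with default cost $\varphi(\nu)$. Every array is $(0,1,\dots,N)$. Here $k\ell=\Omega(m\log\sigma)$.

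By taking $\sigma_0$ large, we make both $n$ and $\ell$ large and ensure $\ell^3\le n$. It suffices to prove a lower bound of $\Omega(k\ell)$ for each family.

Let $D_0$ be the function $D$ for the default costs, and set $B=D_0(N-1)$. An instance is specified by an integer $x\in[0,N)$ and edges $e_1,\dots,e_\ell$ of $G_0$ that are distinct and form a forest. In a simple graph, a forest with $j-1$ edges spans at most $\binom j2$ edges. A random sequence of $\ell$ edges therefore violates the condition with probability at most $\sum_{j\le\ell}\binom j2/k\le\ell^3/(6k)\le1/2$. So there are at least $2^\ell k^\ell/2$ instances.

For $0\le j\le\ell$, let $I_j$ be the half-open dyadic interval of length $2^{\ell-j}$ containing $x$, and let $z_j$ be its largest integer. For $j\ge1$ put
$$\delta_j=D_0(z_j)-D_0(z_{j-1})\ge0,$$
and lower the cost of $e_j$ by $\delta_j$ on $I_{j-1}$.

We check that these costs are admissible. Let $I_{j-1}$ have length $2^p$. The jumps of $\varphi$ in its interior are at most $M^p$, so $\delta_j\le N(nM^p+2)<M^{p+1}$. The jump of $\varphi$ at its right end is at least $M^{p+1}$. Thus every cost in $G_0$ stays nonnegative and still drops strictly at each of $1,\dots,N$. In family I the path edges keep disjoint ranges of values, so the arrays remain valid. In family II they are valid because all costs are constant between integers.

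Since $e_1,\dots,e_\ell$ extend to a spanning tree of $G_0$,
$$D(\nu)=D_0(\nu)-\sum_{j:\ \nu\in I_{j-1}}\delta_j\qquad(0\le\nu<N).$$
At $\nu=x=z_\ell$ the sum telescopes, and $D(x)=D_0(z_0)=B$. As $D$ drops strictly at $x$, we have $\nu^*=x$.

Within a family, the graph, the bounds, the budget and the arrays are the same for all instances. The triangles force $T(\nu)$ to change at each of $1,\dots,N-1$. Hence $D$ is constant on any interval accepted by `solve`, and a call has only three possible answers: $a$, $b$ or refusal.

Fix the random choices of the algorithm and put $Q=\lfloor k\ell/128\rfloor$. We count the instances on which it stops after at most $Q$ evaluations.

Say that `eval`$(e,\nu)$ *hits level* $j$ if $e=e_j$ and $\nu\in I_{j-1}$. It hits at most one level, as the $e_j$ are distinct. Call it a *record* if it hits a level larger than all levels hit before. If there are $r$ records, encode the instance by:

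* the positions of the records among the evaluations, and their levels;
* for each record level $j$, which half of $I_{j-1}$ is $I_j$;
* the edges $e_j$ for the other $\ell-r$ levels;
* the answers of `solve`.

This code allows us to simulate the run. At a record of level $j$, the query itself reveals $e_j$ and $I_{j-1}$, and the code supplies $I_j$. We then know $e_i$, $I_i$ and $\delta_i$ for all $i\le j$. These data suffice to answer this evaluation and all later ones before the next record. Before the first record, all answers are default values. At the end, the output reveals $x$. So the code determines the instance.

The number of codes is at most
$$3^c\sum_r\binom Qr\binom\ell r2^rk^{\ell-r}\le3^ck^\ell\sum_r\frac{(2Q\ell/k)^r}{(r!)^2}\le3^ck^\ell\exp\!\big(2\sqrt{2Q\ell/k}\big)\le3^ck^\ell e^{\ell/4}.$$
For large $\ell$ this is below $2^\ell k^\ell/4$, which is at most half the number of instances. The average number of evaluations over the family is therefore at least $Q/2$. This holds for every fixing of the random choices, so some instance needs $Q/2=\Omega(k\ell)$ evaluations in expectation. □

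**Corollary 2.** *In the model and the parameter ranges of Theorem 2, the bounds of Theorem 1 are optimal up to a constant factor in each of the following cases.*

1. *$m\ge n\log n$ and $\sigma\ge\log n$. The complexity is $\Theta(m\log\sigma)$.*
2. *$m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The complexity is $\Theta(m\log\sigma)$.*
3. *$\sigma=O(1)$ and $m=O(n\log n/\log\log n)$. The complexity is $\Theta(n\log n)$.*

## 4. Upgrading MMST under sum-type Hamming costs

Now let $f_e(x)=c_e>0$ for every $x>0$. Then $\lambda_e$ changes only at the two *breakpoints* $\underline w_e$ and $w_e$. Call $e$ *active* if one of them lies in the window. Inactive edges have constant cost in the window. The following reduction is due to Eppstein [16]; we include its proof.

**Lemma 6.** *If $H$ has at most $k$ active edges, then in $O(\mu)$ expected time it can be reduced to at most $2k$ edges, preserving (3) and accepting only inactive edges.*

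**Proof.** Compute the minimum spanning tree with all active edges placed first in the order. An inactive edge of this tree is not spanned by the active edges together with the lighter inactive ones. It therefore belongs to $\mathrm{MST}_\nu(H)$ throughout the window. Contract all such edges. At most $k+1$ vertices remain.

Next compute a minimum spanning forest of the remaining inactive edges. Every other inactive edge is the heaviest edge of a cycle throughout the window and can be deleted. At most $k$ inactive and $k$ active edges are left. □

We keep the list of breakpoints in the window, with multiplicity, and store the cost of $F$ as one number. While the list is nonempty, we probe at its median, update the list and apply Lemma 6.

**Theorem 3.** *Under sum-type Hamming costs, the upgrading MMST problem can be solved in $O(m)$ expected time.*

**Proof.** After $j$ iterations at most $2m/2^j$ breakpoints remain in the window, so $H$ has at most $4m/2^j$ edges. The next iteration takes expected time linear in these numbers, and the total is $O(m)$.

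When the list is empty, $D$ is constant on $(a,b)$. By right-continuity its value there is $D(a)>B$. Hence $\nu^*=b$, and Lemma 1 gives the optimal weights. □

With the spanning forest algorithm cited in Remark 1, this bound is deterministic as well.

## 5. Conclusion

Given access to the intersections of individual pairs of cost curves, the upgrading MMST problem can be solved without listing all intersections. The expected time is $O(m(\log\sigma+\log\log n)+n\log n\log\sigma)$, plus one equation for a fixed tree. The algorithm is optimal in this model in the three cases of Corollary 2, and Hamming costs can be handled in linear time.

Two gaps remain between Theorems 1 and 2. One is the term $m\log\log n$ for small $\sigma$ and intermediate densities. The other is the product $\log n\log\sigma$ for large $\sigma$ on sparse graphs.
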